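# Deterministic Policy Gradient: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong et al. [2022] gave the first finite-sample analysis of the single-timescale deterministic policy gradient (DPG) algorithm. Their main theorem bounds the squared policy gradient by $c_1/T+c_2/M+c_3\kappa^2$, where $T$ is the number of iterations, $M$ is the batch size and $\kappa$ is a system error. We give a short, self-contained proof, consisting of one Lipschitz estimate and two one-step inequalities. It covers the same stepsizes, needs no condition on $M$, and also gives the sample complexity $\mathcal O(\epsilon^{-2})$ with a constant batch size. One constant needs correction. The original proof treats the critic's fixed point as Lipschitz, and with that property we recover all three constants. Without it, we show that the stated value of $c_3$ fails, and we prove the theorem with the same $c_1,c_2$ and a corrected $c_3$.

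## 1 INTRODUCTION

Policy gradient methods solve reinforcement learning problems by gradient ascent over a parameterized policy. For continuous actions, a standard choice is the DPG method of Silver et al. [2014]. In its basic form, DPG-TD, each iteration makes one temporal difference (TD) step for a linear critic and one step for the actor.

The difficulty in analyzing DPG-TD is that the two updates disturb each other. The critic's error biases the actor, and the actor's motion shifts the critic's target. Xiong et al. [2022] handle this with seven lemmas and a three-stage argument. They derive a recursion for the critic's error, unroll it in terms of past policy gradients, and substitute the result into a summed ascent inequality. This paper shows that most of that work can be avoided.

### 1.1 MAIN CONTRIBUTION

We reprove Theorem 1 of Xiong et al. [2022] using three observations.

(a) **The actor's noise needs no error term.** The actor's step is a positive semidefinite matrix applied to the critic parameter. Its second moment is therefore controlled by its squared mean, which the ascent inequality already pays for.

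(b) **The TD fixed point need not be tracked.** We measure the critic against the compatible weight, which is Lipschitz in the policy parameter. The TD fixed point may then be discontinuous.

(c) **One Lipschitz estimate suffices.** The smoothness of the objective and the Lipschitz continuity of the compatible weight are two cases of the same bound.

Observation (b) also closes a gap. Lemma 7 of Xiong et al. concerns the compatible weight, but their inequality (12) applies it to the TD fixed point. Proposition 1 below shows that this affects the value of $c_3$ and determines its correct order. Numbering and constants quoted from their paper refer to the version submitted to UAI 2022.

### 1.2 RELATED WORK

**Convergence of DPG:** The algorithm, assumptions and target theorem here are those of Xiong et al. [2022]. Saxena et al. [2023] study an average-reward variant. They assume Lipschitz features, and their bound retains a $1/M$ term that does not vanish with the stepsizes.

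**Convergence of single-timescale actor-critic:** The closest method is that of Chen et al. [2021], extended by Shen and Chen [2022]. We borrow two devices from them: a potential that combines the objective with a squared tracking error, and the use of the squared mean step to pay for the target's motion. Their analysis also needs a Lipschitz Jacobian for the fixed point and a uniform bound on the second moment of the actor's step. Huang et al. [2024] remove the Jacobian condition by an auxiliary-sequence argument for Lipschitz operators. Olshevsky and Gharesifard [2022] and Chen and Zhao [2023] solve coupled inequalities between cumulative errors, as do Wang et al. [2024] for compatible features. These analyses rely on regularity of the critic's fixed point, which the assumptions below do not provide and our proof does not need.

**Multiplicative noise:** Observation (a) is an analogue, for a biased direction, of the strong growth condition for stochastic gradient descent [Schmidt and Le Roux, 2013].

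## 2 PRELIMINARY

### 2.1 PROBLEM SETUP

Consider a Markov decision process with states $s\in\mathcal S$, actions $a\in\mathcal A$, kernel $P$, reward $r(s,a)\in[0,R_{\max}]$, discount $\gamma\in(0,1)$ and initial law $p_0$. The set $\mathcal A$ is an open subset of a Euclidean space, or the closure of one. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_1$ for the total variation mass of a signed measure.

A deterministic policy $\mu_\theta$, $\theta\in\mathbb R^d$, has state kernel $P_\theta$, stationary law $d_\theta$ and value functions $V_\theta,Q_\theta$. Put
$$N_\theta=\sum_{t\ge0}\gamma^tP_\theta^t,\qquad \nu_\theta=(1-\gamma)\,p_0N_\theta,\qquad J(\theta)=\mathbb E_{\nu_\theta}\big[r(s,\mu_\theta(s))\big].$$
The visitation measure $\nu_\theta$ is normalized because the algorithm samples from it. Remark 2 treats the unnormalized convention.

### 2.2 ON-POLICY DETERMINISTIC POLICY GRADIENT

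Let $\psi_\theta(s)=\nabla_\theta\mu_\theta(s)$, $q_\theta(s)=\nabla_aQ_\theta(s,\mu_\theta(s))$ and $\Psi_\theta=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^T]$. The DPG theorem [Silver et al., 2014], rederived in Appendix A.2, states that
$$\nabla J(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta q_\theta].\tag{1}$$
The *compatible weight* is $u_\theta=\Psi_\theta^{-1}\nabla J(\theta)$. Xiong et al. denote it by $w^*_{\xi_\theta}$.

## 3 ON-POLICY DPG ALGORITHM

### 3.1 ALGORITHM

Fix a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and initial values $w_0,\theta_0$.

**Algorithm 1 (DPG-TD).** At iteration $t$:

1. Draw $M$ independent transitions with $s\sim d_{\theta_t}$, $a=\mu_{\theta_t}(s)$, $s'\sim P(\cdot|s,a)$ and $a'=\mu_{\theta_t}(s')$. Write $\phi=\phi(s,a)$ and $\phi'=\phi(s',a')$. Let $\hat A$ and $\hat b$ be the batch averages of $\phi(\gamma\phi'-\phi)^T$ and $r(s,a)\phi$.
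2. Draw $M$ independent states from $\nu_{\theta_t}$. Let $h_t$ be the batch average of $\psi_{\theta_t}\psi_{\theta_t}^Tw_t$.
3. Update
$$w_{t+1}=w_t+\alpha_w(\hat Aw_t+\hat b),\qquad\theta_{t+1}=\theta_t+\alpha_\theta h_t.\tag{2}$$

Let $A_\theta,b_\theta$ be the means of $\hat A,\hat b$ when $\theta_t=\theta$. The *TD fixed point* and the *system error* are
$$w^*_\theta=-A_\theta^{-1}b_\theta,\qquad\kappa=\sup_\theta\|w^*_\theta-u_\theta\|.$$

### 3.2 TECHNICAL ASSUMPTIONS

All bounds below are uniform in the remaining variables.

**Assumption 1.** *In $\theta$, the map $\mu_\theta(s)$ is $L_\mu$-Lipschitz and $\psi_\theta(s)$ is $L_\psi$-Lipschitz. Moreover, $\Psi_\theta\succeq\lambda_\Psi I$ with $\lambda_\Psi>0$.*

**Assumption 2.** *In $a$, the reward is $L_r$-Lipschitz and $P(\cdot|s,a)$ is $L_P$-Lipschitz for $\|\cdot\|_1$.*

**Assumption 3.** *In $a$, the gradient $\nabla_aQ_\theta(s,a)$ is $L_Q$-Lipschitz.*

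**Assumption 4.** *We have $\|\phi\|\le C_\phi$ and $\|A_\theta^{-1}\|\le1/\lambda_A$.*

**Remark 1.** These are the assumptions of Xiong et al. in the form their proofs use. They word the condition on $P$ pointwise in $s'$ and use its integral in their Lemmas 3 and 5. On a state space of finite volume, the pointwise form gives ours after multiplying $L_P$ by the volume. They word Assumption 4 through eigenvalues and use it to bound $\|A_\theta^{-1}\|$. Since $A_\theta$ is bounded, taking determinants shows that the two forms are equivalent up to the value of $\lambda_A$.

As in the original theorem, $\lambda>0$ and $L_\nu$ denote any constants such that
$$w^TA_\theta w\le-\lambda\|w\|^2,\tag{3}$$
$$\|N_\theta(s,\cdot)-N_{\theta'}(s,\cdot)\|_1\le L_\nu\|\theta-\theta'\|.\tag{4}$$
Appendix A.2 shows that they exist. The remaining constants are those derived in the appendices of Xiong et al.:
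$$C_A=2C_\phi^2,\qquad C_b=R_{\max}C_\phi,\qquad C_w=C_b/\lambda_A,\qquad L_h=L_\mu^2,$$
$$C_Q=L_r+\frac{\gamma L_PR_{\max}}{1-\gamma},\qquad L_V=R_{\max}L_\nu+\frac{L_rL_\mu}{1-\gamma},\qquad L_q=L_QL_\mu+\gamma L_PL_V,$$
$$L_J=L_\mu C_QL_\nu+\frac{L_\psi C_Q+L_\mu L_q}{1-\gamma},\qquad L_\Psi=L_\mu^2L_\nu+\frac{2L_\mu L_\psi}{1-\gamma},$$
$$C_{w_\xi}=\frac{L_\mu C_Q}{\lambda_\Psi(1-\gamma)},\qquad L_w=\frac{L_J+L_\Psi C_{w_\xi}}{\lambda_\Psi}.$$
We abbreviate
$$p=\lambda\alpha_w,\qquad\chi=C_A/\lambda,\qquad\sigma=C_AC_w+C_b.$$
Since $\|\hat A\|\le C_A$ and $\|\Psi_\theta\|\le L_h$, we have $\chi\ge1$ and $\lambda_\Psi\le L_h$.

### 3.3 CONVERGENCE RESULT

The only lemma we need is proved in Appendix A.1.

**Lemma 1.** *Under Assumptions 1–3, $\nabla J$ is $L_J$-Lipschitz, $\|\nabla J\|\le\lambda_\Psi C_{w_\xi}$, and $u_\theta$ is $L_w$-Lipschitz.*

The constants stated by Xiong et al. are
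$$c_1=\frac{8R_{\max}}{\alpha_\theta(1-\gamma)}+\frac{144L_h^2}{p}\|w_0-w^*_{\theta_0}\|^2,\qquad c_3=18L_h^2+\frac{24L_w^2L_h^2\alpha_\theta^2}{p},$$
$$c_2=36L_h^2C_{w_\xi}^2+\frac{144L_h^2}{p}\Big[48\alpha_w^2(C_A^2C_w^2+C_b^2)+\frac{48L_w^2L_h^2C_{w_\xi}^2\alpha_\theta^2}{p}\Big].$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let*
$$\alpha_w\le\frac{\lambda}{2C_A^2},\qquad\alpha_\theta\le\min\Big\{\frac1{4L_J},\frac{\lambda\alpha_w}{24L_hL_w}\Big\}.\tag{5}$$
*Then, for all $T,M\ge1$,*
$$\min_{0\le t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{c_1}T+\frac{c_2}M+c\,\kappa^2\tag{6}$$
*with $c=24L_h^2\chi^2$. If $w^*_\theta$ is $L_w$-Lipschitz, as the original proof takes it to be, then (6) holds with $c=2L_h^2\le c_3$.*

The next result explains why there are two cases. It is proved in Appendix B and is not used in the proof of Theorem 1.

**Proposition 1.** *For every $\chi\ge5400$ there is an instance satisfying Assumptions 1–4 and (5) with the following property. If $c<L_h^2\chi/54$, and in particular if $c=c_3$, then (6) fails for some $T$ and all large $M$. Conversely, Assumptions 1–4 and (5) always give (6) with $c=75L_h^2\chi$.*

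**Corollary 1.** *With $c$ as in Theorem 1, DPG-TD attains $\min_t\mathbb E\|\nabla J(\theta_t)\|^2\le\epsilon+c\kappa^2$ using $2MT=\mathcal O(\epsilon^{-2})$ samples. This is also possible with the constant batch size $M=\lceil L_h/\lambda_\Psi\rceil$.*

For the first claim, take $T$ and $M$ of order $1/\epsilon$ in (6). For the second, take both stepsizes of order $T^{-1/2}$, subject to (5), in (10) below.

**DPG with noisy exploration.** The proof uses only that the critic's samples are independent and bounded, with means satisfying Assumption 4 and (3). It therefore applies unchanged when the critic samples from a noisy policy, with $A_\theta$, $b_\theta$ and $\kappa$ defined for that policy.

### 3.4 PROOF OF THEOREM 1

By (5), $p\le1/2$. We may assume that $M\ge L_h/\lambda_\Psi$ and $pT\ge1$, because otherwise (6) holds at every $\theta$:

- If $M<L_h/\lambda_\Psi$, then $\|\nabla J\|^2\le\lambda_\Psi^2C_{w_\xi}^2\le L_h^2C_{w_\xi}^2/M\le c_2/M$.
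- If $pT<1$, then $L_J\le L_hL_w\le1/(24\alpha_\theta T)$. A gradient step of size $1/L_J$ raises $J$ by at least $\|\nabla J\|^2/(2L_J)$, so $\|\nabla J\|^2\le2L_JR_{\max}\le c_1/T$.

Let $v_\theta$ be an $L_w$-Lipschitz map, which will be either $u_\theta$ or $w^*_\theta$. Put
$$e_t=w_t-v_{\theta_t},\qquad\kappa_a=\sup_\theta\|v_\theta-u_\theta\|,\qquad\kappa_c=\sup_\theta\|v_\theta-w^*_\theta\|.$$
Fix $t$ and let $\mathbb E_t$ denote expectation given $(\theta_t,w_t)$. Write
$$g=\nabla J(\theta_t)=\Psi_{\theta_t}u_{\theta_t},\qquad m=\mathbb E_th_t=\Psi_{\theta_t}w_t.$$

**Step I: One step of the actor.** One sample $\psi\psi^Tw_t$ has second moment at most $L_h\,w_t^T\Psi_{\theta_t}w_t\le(L_h/\lambda_\Psi)\|m\|^2$. Averaging $M\ge L_h/\lambda_\Psi$ independent samples gives
$$\mathbb E_t\|h_t\|^2\le2\|m\|^2.\tag{7}$$
Using smoothness, $\alpha_\theta L_J\le1/4$ and $\|g-m\|\le L_h(\|e_t\|+\kappa_a)$, we obtain
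$$\begin{aligned}\frac2{\alpha_\theta}\mathbb E_t\big[J(\theta_{t+1})-J(\theta_t)\big]&\ge2\langle g,m\rangle-\tfrac12\|m\|^2\\&=\|g\|^2+\tfrac12\|m\|^2-\|g-m\|^2\\&\ge\|g\|^2+\tfrac12\|m\|^2-2L_h^2\|e_t\|^2-2L_h^2\kappa_a^2.\end{aligned}\tag{8}$$

**Step II: One step of the critic.** The vector $\zeta=\hat Aw^*_{\theta_t}+\hat b$ is an average of $M$ independent centered vectors of norm at most $\sigma$. By (2),
$$e_{t+1}=\underbrace{e_t+\alpha_w(\hat Ae_t+\zeta)}_{X}+\underbrace{\alpha_w\hat A(v_{\theta_t}-w^*_{\theta_t})}_{Y}+\underbrace{v_{\theta_t}-v_{\theta_{t+1}}}_{Z}.$$
By (3), (5) and (7),
$$\mathbb E_t\|X\|^2\le(1-2p+2\alpha_w^2C_A^2)\|e_t\|^2+\frac{2\alpha_w^2\sigma^2}M\le(1-p)\|e_t\|^2+\frac{2\alpha_w^2\sigma^2}M,$$
$$\|Y\|\le p\chi\kappa_c,\qquad\mathbb E_t\|Z\|^2\le2L_w^2\alpha_\theta^2\|m\|^2\le\frac{p^2\|m\|^2}{288L_h^2}.$$
Convexity with weights $1-\frac p2,\frac p4,\frac p4$ gives $\|e_{t+1}\|^2\le\frac{\|X\|^2}{1-p/2}+\frac4p\|Y\|^2+\frac4p\|Z\|^2$. Since $1-p\le(1-p/2)^2$ and $p\le1/2$,
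$$\mathbb E_t\|e_{t+1}\|^2\le\Big(1-\frac p2\Big)\|e_t\|^2+\frac{3\alpha_w^2\sigma^2}M+4p\chi^2\kappa_c^2+\frac{p\|m\|^2}{72L_h^2}.\tag{9}$$

**Step III: Telescoping.** Let
$$\Phi_t=\frac2{\alpha_\theta}J(\theta_t)-\frac{4L_h^2}p\|e_t\|^2.$$
Subtract $4L_h^2/p$ times (9) from (8). The terms $2L_h^2\|e_t\|^2$ cancel, and $\|m\|^2$ has coefficient $\frac12-\frac1{18}>0$. Hence
$$\|g\|^2\le\mathbb E_t\Phi_{t+1}-\Phi_t+\frac{12L_h^2\alpha_w\sigma^2}{\lambda M}+2L_h^2\kappa_a^2+16L_h^2\chi^2\kappa_c^2.$$
Taking expectations and averaging over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2R_{\max}}{\alpha_\theta T}+\frac{4L_h^2\|e_0\|^2}{pT}+\frac{12L_h^2\alpha_w\sigma^2}{\lambda M}+2L_h^2\kappa_a^2+16L_h^2\chi^2\kappa_c^2.\tag{10}$$
The third term is at most $c_2/M$, because $\sigma^2\le2(C_A^2C_w^2+C_b^2)$.

Now take $v=u$, as Lemma 1 allows. Then $\kappa_a=0$, $\kappa_c=\kappa$ and $\|e_0\|^2\le2\|w_0-w^*_{\theta_0}\|^2+2\kappa^2$. Since $pT\ge1$, we get (6) with coefficient $8L_h^2+16L_h^2\chi^2\le24L_h^2\chi^2$.

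If $w^*$ is $L_w$-Lipschitz, take $v=w^*$ instead. Then $\kappa_a=\kappa$ and $\kappa_c=0$, which gives (6) with $c=2L_h^2$. ∎

## 4 OFF-POLICY DPG ALGORITHM

The same argument shortens the off-policy analysis of Xiong et al., subject to two properties on which that analysis also relies.

### 4.1 ALGORITHM

In DPG-TDC, the critic's pairs $(s,a)$ come from a fixed behavior policy $\beta$, and the actor's states come from $\nu_\beta$. The critic appends a correction vector to $w$, forming $z\in\mathbb R^{2d}$, and updates $z_{t+1}=z_t+\alpha_w(\hat Gz_t+\hat\ell)$. For a parameter $\eta>0$, $\hat G$ and $\hat\ell$ are the batch averages of
$$\begin{pmatrix}\phi(\gamma\phi'-\phi)^T&-\gamma\phi'\phi^T\\\eta\phi(\gamma\phi'-\phi)^T&-\eta\phi\phi^T\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}r\phi\\\eta r\phi\end{pmatrix}.$$
Their norms are at most $C_G=\sqrt{5(1+\eta^2)}\,C_\phi^2$ and $C_\ell=\sqrt{1+\eta^2}\,C_b$. The mean update vanishes at $z^*_\theta=(w^*_\theta,0)$.

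### 4.2 CONVERGENCE RESULT

Let Assumptions 1–4 hold for the behavior distributions. We assume, and do not prove, the following properties used in Appendix D.2 of Xiong et al.:

- The field $\mathbb E_{\nu_\beta}[\psi_\theta q_\theta]$ is the gradient of a function $J_\beta$ with values in $[0,R_{\max}/(1-\gamma)]$.
- The mean of $\hat G$ satisfies (3) with a constant $\lambda'>0$.

Then Theorem 1 holds for $J_\beta$, with $(\lambda,C_A,C_b,w_0-w^*_{\theta_0})$ replaced by $(\lambda',C_G,C_\ell,z_0-z^*_{\theta_0})$, and with the first summands of $L_J$ and $L_\Psi$ deleted. Indeed, those summands arise in Appendix A.1 from the variation of $\nu_\theta$, and $\nu_\beta$ is fixed. Section 3.4 then applies with $e_t=z_t-(v_{\theta_t},0)$ and with $R_{\max}/(1-\gamma)$ as the bound on the objective.

## 5 CONCLUSION

The finite-sample guarantee for DPG-TD follows from one Lipschitz estimate and one telescoping sum. Because the actor's noise is multiplicative, large batches are unnecessary. Because the critic can be measured against the compatible weight, no regularity of the TD fixed point is needed. It would be interesting to find an equally short proof under Markovian sampling.

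# Supplementary Materials

## A PROOF OF LEMMA 1 AND STANDARD FACTS

### A.1 PROOF OF LEMMA 1

Suppose $f_\theta(s)$ is bounded by $B$ and $L$-Lipschitz in $\theta$. Vary the measure and the integrand separately. By (4), the integral of $f_\theta$ against $N_\theta(s,\cdot)$, and hence also against $\nu_\theta$, is Lipschitz in $\theta$ with constant
$$BL_\nu+\frac L{1-\gamma}.\tag{11}$$

Taking $f_\theta=r(\cdot,\mu_\theta(\cdot))$ shows that $V_\theta(s)$ is $L_V$-Lipschitz in $\theta$. Recall that $Q_\theta(s,a)=r(s,a)+\gamma\int V_\theta\,dP(\cdot|s,a)$. As functions of $a$, therefore, $Q_\theta$ is $C_Q$-Lipschitz and $Q_\theta-Q_{\theta'}$ is $\gamma L_PL_V\|\theta-\theta'\|$-Lipschitz. With Assumption 3, it follows that $q_\theta(s)$ is bounded by $C_Q$ and $L_q$-Lipschitz in $\theta$. By (1), $\|\nabla J\|\le\lambda_\Psi C_{w_\xi}$, and so $\|u_\theta\|\le C_{w_\xi}$.

Fix $w$ and apply (11) to $f_\theta=\psi_\theta(q_\theta-\psi_\theta^Tw)$, for which
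$$B=L_\mu C_Q+L_\mu^2\|w\|,\qquad L=L_\psi C_Q+L_\mu L_q+2L_\mu L_\psi\|w\|.$$
This shows that
$$\theta\mapsto\nabla J(\theta)-\Psi_\theta w=\Psi_\theta(u_\theta-w)\quad\text{is }(L_J+L_\Psi\|w\|)\text{-Lipschitz}.$$
The choice $w=0$ gives the smoothness of $J$. For $w=u_{\theta'}$ the map vanishes at $\theta'$, so
$$\lambda_\Psi\|u_\theta-u_{\theta'}\|\le(L_J+L_\Psi C_{w_\xi})\|\theta-\theta'\|.\qquad∎$$

**Remark 2.** Xiong et al. define $J$ and $\Psi_\theta$ with the measure $p_0N_\theta$, of mass $1/(1-\gamma)$, and treat it as a probability when sampling. If those definitions are kept and samples are drawn from the normalized measure, the proof above is unchanged. Section 3.4 then applies after multiplying $J,\Psi_\theta,\lambda_\Psi,L_J$ by $1-\gamma$, which leaves $u_\theta,C_{w_\xi},L_w$ unchanged. Thus (6) holds for $(1-\gamma)\nabla J$, with the same constants and stepsizes. The example in Appendix B.1, where $\gamma$ is arbitrary, shows that this factor is needed.

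### A.2 STANDARD FACTS

**Existence of $L_\nu$.** The identity $N_\theta-N_{\theta'}=\gamma N_\theta(P_\theta-P_{\theta'})N_{\theta'}$ gives (4) with $L_\nu=\gamma L_PL_\mu/(1-\gamma)^2$.

**The gradient formula.** The Bellman equations give the performance difference identity [Kakade and Langford, 2002]
$$V_{\theta'}-V_\theta=N_{\theta'}\big[Q_\theta(\cdot,\mu_{\theta'}(\cdot))-Q_\theta(\cdot,\mu_\theta(\cdot))\big].$$
By Assumptions 1–3, the bracket equals $(\theta'-\theta)^T\psi_\theta q_\theta+\mathcal O(\|\theta'-\theta\|^2)$ uniformly in $s$. Integrating against $(1-\gamma)p_0$ and using (4) gives (1).

**Existence of $\lambda$.** We use the stationarity argument of Tsitsiklis and Van Roy [1997]. The variables $f=\phi^Tw$ and $f'=\phi'^Tw$ have the same law, so $\mathbb E[f^2-\gamma^2f'^2]\ge0$. Hence
$$\|A_\theta w\|^2\le\mathbb E\|\hat Aw\|^2\le C_\phi^2\,\mathbb E(f-\gamma f')^2\le2C_\phi^2\,\mathbb E[f(f-\gamma f')]=-C_A\,w^TA_\theta w.\tag{12}$$
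So (3) holds with $\lambda=\lambda_A^2/C_A$.

## B PROOF OF PROPOSITION 1

### B.1 THE LOWER BOUND

We construct an instance whose mean dynamics alternate between two non-stationary policies.

**The process.** States $s=(s_0,s_1,s_2)\in\{\pm1\}^3$ are drawn uniformly at every step, independently of the past. Let $\mathcal A=\mathbb R^2$, $\mu_\theta(s)=\theta$ and $r(s,a)=2+s_0+\sin a_1$. Assumptions 1–3 hold with $L_h=1$ and $\Psi_\theta=I$. At $\theta=a$ we have $u_\theta=\nabla J(\theta)=(\cos a_1,0)$.

Let $k=\sqrt{54/\chi}\le1/10$. Set $C_\phi=3$ and $\lambda=\lambda_A=k^2/3$, so that $C_A/\lambda=\chi$. Choose any stepsizes satisfying (5), and put $\delta=\alpha_wk/2<k$.

**The features.** As functions of $a$, define
$$\tau=\cos\frac{\pi a_2}{\alpha_\theta\delta},\qquad D=\begin{pmatrix}k^2&k\tau\\k\tau&2\end{pmatrix},\qquad\bar w=\begin{pmatrix}\cos a_1\\-(k-\delta)\tau\end{pmatrix},\qquad b=D\bar w.$$
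Since $\det D\ge k^2$ and $0<\operatorname{tr}D\le3$, we have $D\succeq\lambda I$. Also $\bar w^TD\bar w\le5k^2<1$, so $D-bb^T\succ0$ by the Cauchy–Schwarz inequality. Set
$$\phi(s,a)=s_0b+(D-bb^T)^{1/2}(s_1,s_2)^T.$$
Then $\mathbb E\phi=0$, $\mathbb E\phi\phi^T=D$, $\mathbb E[r\phi]=b$ and $\|\phi\|^2\le3\|D\|\le9$. Thus $A_\theta=-D$, and Assumption 4 and (3) hold. Moreover, $w^*_\theta=\bar w$ and $\kappa=k-\delta$.

**The orbit.** Start at $\theta_0=0$ and $w_0=(0,\delta)$, and first replace batch averages by their means. Whenever $a_1=0$, $\tau=\pm1$ and $w=(0,\tau\delta)$, the critic moves by
$$\alpha_wD(\bar w-w)=\alpha_wD\,(1,-\tau k)^T=(0,-2\tau\delta)^T,$$
so $w$ changes sign. The actor moves by $\alpha_\theta w$. It therefore alternates between $(0,0)$, where $\tau=1$, and $(0,\alpha_\theta\delta)$, where $\tau=-1$. At both points $\|\nabla J\|=1$.

If $c<\chi/54=k^{-2}$, fix $T$ with $c_1/T+c\kappa^2<1$. As $M\to\infty$, the first $T$ iterates converge in probability to this orbit, by the law of large numbers and the continuity of $\phi$ and $r$. Since $\nabla J$ is bounded and continuous, the left side of (6) tends to $1$. Hence (6) fails for all large $M$. Finally, (5) gives $c_3\le18+p/24<k^{-2}$.

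### B.2 THE MATCHING UPPER BOUND

Follow Section 3.4 with $v=u$, but estimate $X+Y$ jointly. Put $\Delta=w_t-w^*_{\theta_t}$ and $\rho=-\Delta^TA_{\theta_t}\Delta$. Then $X+Y=e_t+\alpha_w(\hat A\Delta+\zeta)$ and $\|e_t-\Delta\|\le\kappa$, so $\rho\ge\lambda(\|e_t\|^2/2-\kappa^2)$. By (12) and $2\alpha_wC_A\le1$,
$$\begin{aligned}\mathbb E_t\|X+Y\|^2&\le\|e_t\|^2-\alpha_w\rho+2\alpha_w\kappa\sqrt{C_A\rho}+\frac{2\alpha_w^2\sigma^2}M\\&\le\Big(1-\frac p4\Big)\|e_t\|^2+\frac52p\chi\kappa^2+\frac{2\alpha_w^2\sigma^2}M,\end{aligned}$$
where the second line uses $2\kappa\sqrt{C_A\rho}\le\rho/2+2C_A\kappa^2$. Since $\|e_{t+1}\|^2\le(1+\frac p8)\|X+Y\|^2+(1+\frac8p)\|Z\|^2$ and $p\le1/2$, we obtain
$$\frac{16L_h^2}p\big(\mathbb E_t\|e_{t+1}\|^2-\|e_t\|^2\big)\le-2L_h^2\|e_t\|^2+43L_h^2\chi\kappa^2+\frac{34L_h^2\alpha_w\sigma^2}{\lambda M}+\frac{17}{36}\|m\|^2.$$
Combine this with (8) and telescope as in Step III. The noise term is at most $c_2/M$, and the initial error contributes at most $32L_h^2\|w_0-w^*_{\theta_0}\|^2/(pT)+32L_h^2\kappa^2$. This gives (6) with $c=75L_h^2\chi$. ∎
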